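# Beyond One Held-Out Point: Tight Limits on the Hidden OOD Gains from Self-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying one map several times before answering restricts what a model can represent, and this restriction can improve out-of-distribution (OOD) performance without changing in-distribution (ID) performance. Xue et al. (2026) showed this even for an arbitrary map on $n$ points: on a suitable task, for most iteration counts $k$, every ID minimizer is correct on one held-out point. We determine how far this result extends. (i) Over all targets and splits, the largest number of held-out labels that can be recovered for a $1-\varepsilon$ fraction of all $k$ is $\Theta(\sqrt{n/\log n})$. Both implied constants are $\exp(-\exp((e^{-\gamma}+o(1))/\varepsilon))$ as $\varepsilon\to0$, where $\gamma$ is Euler's constant. (ii) If the task may depend on $k$, a constant fraction of the domain can be recovered for every $2\le k\le n-2$, but at most about half when $1\ll k\ll n$ or $k\ge n-1$.

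## 1 Introduction

Looped Transformers (Giannou et al., 2023; Saunshi et al., 2025) and chain-of-thought models reuse one computation many times. Under outcome supervision the learner sees only the result of the last step. Its hypotheses are then $k$-fold iterates, and two values of $k$ that fit the training data equally well may generalize differently.

Xue et al. (2026) isolate this effect in a *cycle task*. The base class contains all maps on $n$ points, the target is an $n$-cycle, and one point is held out. For every $\varepsilon>0$ they find an $n$ such that, for a $1-\varepsilon$ fraction of all $k$, the target is the only $k$-fold iterate that fits the data. Since the base class has no structure, the gain comes from iteration alone. However, the gain is a single label, which raises a quantitative question:

> *How many unseen labels can self-iteration determine by itself? How much of this is lost when one task has to work for most values of $k$?*

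A task that works for most $k$ can hide $\Theta(\sqrt{n/\log n})$ labels and no more. This requires new targets, because the cycle task fails completely once three points are held out. We also show that recovering even one label for a $1-\varepsilon$ fraction of all $k$ requires a domain that is doubly exponential in $1/\varepsilon$, whatever the target.

A task designed for a given $k$ can hide $\Theta(n)$ labels, uniformly over $2\le k\le n-2$. Two iterations already reach this order.

## 2 Related Work

**Reasoning length and OOD generalization.** The closest work is Theorem 3.2 of Xue et al. (2026), whose hypothesis class, loss and notion of "most $k$" we adopt. We also use three of their ideas: large iterates have height at most one, a cycle can be shortened by skipping a point, and a primorial shares a factor with most integers. We know of no earlier result in this model for more than one held-out point. In other models, Joshi et al. (2025) study the sample complexity of iterated generators, Kohli et al. (2026) study training-time recurrence empirically, and Yang et al. (2026) derive OOD guarantees from restricting the context.

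**Iterative roots.** Roots of maps under composition are a classical subject (Isaacs, 1950; Higgins, 1988). More recent work gives algorithms, obstructions and counting formulas (Kozyra, 2018; Bhat & Gopalakrishna, 2021; Alekseyev, 2026). We rely on the criterion of Knopfmacher and Warlimont for roots of permutations (Wilf, 1994, Theorem 4.8.2).

These works on roots start from a fully specified map. We ask when the existence of a root determines a partly specified one. In the language of Goldman & Kearns (1995), we study the smallest teaching sets in the class of $k$-fold iterates.

## 3 Self-Iteration Can Recover Many Labels, but Far Fewer When the Task Must Work for Most $k$

**Notation.** Let $|S|=n\ge3$, write $f^k$ for $k$-fold composition, and let $\mathcal F_k=\{f^k: f:S\to S\}$. A *task* is a pair $(z,Q)$ consisting of a target $z:S\to S$ and a held-out set $\emptyset\ne Q\subsetneq S$. The training set is $P=S\setminus Q$, and $z(x)$ is the *label* of $x$. Let $L_P$ and $L_Q$ be the average 0-1 losses on $P$ and $Q$.

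An *ID minimizer* minimizes $L_P$ over $\mathcal F_k$. An *interpolant* is a member of $\mathcal F_k$ that agrees with $z$ on $P$. The task is *solved at $k$* if $z$ is the unique ID minimizer. A solved task stays solved when $Q$ shrinks. To measure partial success, let
$$A_k(z,Q)=\min_{g\text{ an ID minimizer}}\ |\{q\in Q: g(q)=z(q)\}|.$$
We write $\mathrm{dens}$ for natural density, which exists for all sets considered below.

### 3.1 The Cycle Task Cannot Go Beyond Two Held-Out Points

**Proposition 3.1.** *Let $z$ be an $n$-cycle and $k\ge1$.*

1. *If $|Q|=1$, the task is solved at $k$ if and only if $\gcd(k,n)=1$ and $\gcd(k,n-1)>1$.*
2. *If $|Q|\ge3$ and $z\in\mathcal F_k$, some ID minimizer $g$ has $L_P(g)=0$ and $L_Q(g)=1$.*

The proof is in Appendix A. Part 1 removes the condition $k\ge n-1$ from the theorem of Xue et al. Part 2 shows that larger gains need other targets.

### 3.2 For Most $k$, the Best Tasks Hide $\Theta(\sqrt{n/\log n})$ Labels

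Let $H_\varepsilon(n)$ be the largest $|Q|$ among tasks on $n$ points that are solved on a set of $k$ of density at least $1-\varepsilon$. Set it to $0$ if there is no such task. The theorem of Xue et al. gives $H_\varepsilon(n)\ge1$ for some $n$.

**Theorem 3.2.** *The following hold.*

1. ***(Tight order)*** *For every $\varepsilon\in(0,1)$ there are $\alpha_\varepsilon,\beta_\varepsilon>0$ such that, for all sufficiently large $n$,*
$$\alpha_\varepsilon\sqrt{n/\log n}\ \le\ H_\varepsilon(n)\ \le\ \beta_\varepsilon\sqrt{n/\log n}.$$
2. ***(Dependence on $\varepsilon$)*** *Both $\alpha_\varepsilon$ and $\beta_\varepsilon$ can be taken of the form $\exp\big(-\exp\big((e^{-\gamma}+o(1))/\varepsilon\big)\big)$ as $\varepsilon\to0$.*
3. ***(Partial success has the same limit)*** *For every $\delta\in(0,1)$ there is $C_\delta$ such that every task satisfies*
$$\mathrm{dens}\big\{k:\ z\in\mathcal F_k,\ A_k(z,Q)>C_\delta\sqrt{n/\log n}\big\}<\delta.$$

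By part 3, if $|Q|$ is much larger than $\sqrt{n/\log n}$, then for most $k$ either the target cannot be represented or some perfect ID fit has OOD loss close to $1$.

**Proof road map.** In a $k$-fold iterate, the number of $\ell$-cycles is a multiple of a number $D_\ell(k)$. Our construction cuts one cycle of each of many lengths, and divisibility forces every cut to close. For the upper bound, we merge all but fewer than $D_\ell(k)$ of the cut $\ell$-cycles into one cycle of length coprime to $k$. It remains to bound $\sum_\ell D_\ell(k)$ over the lengths that occur. If $z\in\mathcal F_k$ for many $k$, then each prime factor of such a length divides its multiplicity or belongs to one sparse set of primes. A mean value bound for multiplicative functions then gives the rate. See Appendix B.

For a small instance, take $24$ cycles of each of the lengths $6,12,18,24,36$, so that $n=2304$. Hold out one point for each length. At $k=1$ an interpolant can be wrong on all five points. By Lemma B.1, all five are recovered on a set of $k$ of density $\frac{15}{16}\cdot\frac89-\frac13=\frac12$.

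**A doubly exponential domain is needed even for one label.** The next result gives the best possible relation between $n$ and $\varepsilon$. It is proved in Appendix C.

**Proposition 3.3.** *The minimum, over tasks on $n$ points, of the density of those $k$ at which the task is not solved equals $(e^{-\gamma}+o(1))/\log\log n$.*

### 3.3 A Task Designed for One $k$ Can Hide a Constant Fraction of the Labels

Let $R(n,k)$ be the largest $|Q|$ among tasks on $n$ points that are solved at $k$, or $0$ if there is none. Lemma D.1 shows that this is also the maximum of $A_k(z,Q)$ over all tasks. Clearly $R(n,1)=0$.

**Theorem 3.4.** *Let $k\ge2$.*

1. ***(Linear gains)*** *If $k\le n-2$, then $R(n,k)\ge\max\{n/33,\ k-1\}$.*
2. ***(Upper bound)*** *Always $R(n,k)\le n/2+n/\sqrt k+k$.*
3. ***(Large $k$)*** *If $k\ge n-1$, then $R(n,k)\le n/2+1$. If $n$ is a power of two and $k$ is an odd multiple of $n/2$, then $R(n,k)\ge n/2-1$.*

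A term of order $k$ is needed in part 2, since part 1 gives $R(n,n-2)\ge n-3$.

**Proof road map.** The main construction forces two points $v_0,v_1$ onto one cycle of every root of every interpolant. Observing many labels $v_0$ then forces almost as many predictions $v_1$. For the upper bound, holding out well over half of the domain leaves many points that never appear in the data. By symmetry these share one label. We rearrange a root until one of them is no longer needed. See Appendix D.

## 4 Conclusion and Discussion

Self-iteration of an unconstrained map can determine many unseen labels. The order is $n$ when the task is matched to an iteration count $2\le k\le n-2$, and $\sqrt{n/\log n}$ when the task must work for most counts.

Like the theorem they extend, our results concern the full class and guarantees that hold for every ID minimizer. They do not limit gains that come from an architecture or a regularizer. The extremal targets are specially designed, and in part 1 of Theorem 3.4 all held-out points share one label. The exact constant in $R(n,k)$ for $1\ll k\ll n$ remains open.

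## A Preliminaries and Proof of Proposition 3.1

### A.1 Which maps are iterates?

**Terminology.** We view a map $f$ as the digraph with edges $x\to f(x)$. The *depth* of $x$ is its distance to the periodic points. The maps $f$ and $f^k$ have the same periodic points, so $f^k(x)$ is periodic exactly when $x$ has $f$-depth at most $k$. A map is *flat* if all its values are periodic.

Let $c_\ell(g)$ be the number of $\ell$-cycles of $g$. The letter $p$ denotes a prime, $\nu_p(k)$ is its exponent in $k$, and
$$D_\ell(k)=\prod_{p\mid\ell}p^{\nu_p(k)}.$$
The Knopfmacher–Warlimont criterion says that a permutation $g$ is the $k$-th power of a permutation if and only if
$$D_\ell(k)\mid c_\ell(g)\quad\text{for all }\ell.\tag{1}$$

**Lemma A.1.** *Every $g\in\mathcal F_k$ satisfies (1). Every flat map satisfying (1) lies in $\mathcal F_k$. If $k\ge n-1$, every $g\in\mathcal F_k$ is flat.*

*Proof.* A root of $g$ permutes the periodic points, which gives the first claim. For the second, let $\pi$ be a $k$-th root of $g$ on the periodic points, and extend it by $x\mapsto\pi^{-(k-1)}(g(x))$. The third is Lemma A.1 of Xue et al.; it holds because depths are at most $n-1$. ∎

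**Reversing a cycle.** Cutting a cycle of $z$ after each of its $t$ held-out points gives $t$ *segments*, each ending in a held-out point. If $t\ge3$, send the end of each segment to the start of the preceding segment. This gives one cycle on the same points, and it differs from $z$ at all $t$ held-out points.

### A.2 Proof of Proposition 3.1

Part 2 follows from reversal and Lemma A.1.

For part 1, let $Q=\{q\}$. By Lemma A.1, $z\in\mathcal F_k$ exactly when $\gcd(k,n)=1$. Redirecting $q$ to $z^2(q)$ gives a flat map with one cycle, of length $n-1$. This map lies in $\mathcal F_k$ when $\gcd(k,n-1)=1$. So both conditions are necessary.

Now assume both, so that $k\ge2$, and suppose $g=f^k\ne z$ is an interpolant. Then $|g(S)|=n-1$, so $f$ is not bijective, and the inclusions $g(S)\subseteq f^2(S)\subseteq f(S)$ are equalities. Hence $f$ permutes $g(S)$, and $g$ has $n-1$ periodic points. Every cycle of $g$ contains $q$, so $c_{n-1}(g)=1$. This contradicts (1). ∎

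## B Proof of Theorem 3.2

### B.1 Overview

Section B.2 gives the construction. Section B.3 bounds $A_k$ for one $k$, Section B.4 averages this bound over $k$, and Section B.5 derives the dependence on $\varepsilon$.

Let $\omega(\ell)$ be the number of distinct prime factors of $\ell$, let $\mathrm{rad}(\ell)$ be their product, and let $\varphi$ be Euler's function. Let $\omega_n(k)$ count the primes $p\le n$ dividing $k$. We use the prime number theorem and Mertens' theorem, $\prod_{p\le y}(1-1/p)\sim e^{-\gamma}/\log y$.

**Densities as probabilities.** For $k\ge n-1$, Lemma A.1 shows that $\mathcal F_k$ depends only on the numbers $\min\{\nu_p(k),n\}$ with $p\le n$. Take independent variables $V_p$ with $\Pr[V_p\ge j]=p^{-j}$. Fix a prime $p_*>n$ and set $\kappa=p_*\prod_{p\le n}p^{V_p}$. By the Chinese remainder theorem, the density of any property of $\mathcal F_k$ equals its probability for $\mathcal F_\kappa$. For integers $T\ge1$, using $\sum_pp^{-2}<1/2$,
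$$\Pr[\exists p:V_p>T]\le\sum_pp^{-T-1}\le2^{-T},\qquad \mathbb E\,4^{\omega_n(\kappa)}=\prod_{p\le n}\Big(1+\frac3p\Big)=O(\log^3n).\tag{2}$$

### B.2 The construction

**Lemma B.1 (Divisibility closes every cut).** *Let $\ell_1,\dots,\ell_r\ge2$ be distinct. Let $z$ consist of $c\ge1$ cycles of each length $\ell_i$, together with fixed points. Let $Q$ contain one point from one $\ell_i$-cycle for each $i$. If $D_{\ell_i}(k)>1$ and $D_{\ell_i}(k)\mid c$ for all $i$, the task is solved at $k$.*

*Proof.* We have $z\in\mathcal F_k$ by Lemma A.1. An interpolant $g$ has exactly $c-1$ cycles of length $\ell_i$ that avoid $Q$. Since $D_{\ell_i}(k)\nmid c-1$, it also has an $\ell_i$-cycle that meets $Q$. These $r$ cycles are disjoint and $|Q|=r$, so each contains exactly one held-out point.

A $g$-cycle whose only held-out point is $q$ lies inside the $z$-cycle of $q$, because its other points reach $q$ along edges of $z$. Both families of cycles have total length $\sum_i\ell_i$, so each inclusion is an equality. The predecessor of $z(q)$ on the $g$-cycle cannot be a training point, as $z$ is injective. Hence $g(q)=z(q)$. ∎

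**Choice of parameters.** Let $M=\prod_{p\le y}p$ be the least primorial with $\varphi(M)/M\le\varepsilon-\varepsilon^2/2$. Let $T$ be the least integer with $2^{-T}\le\varepsilon^2/4$. Put
$$c=M^T,\qquad x=\tfrac12\sqrt{n\log n/M^{T+1}},$$
and use the lengths $Mp$ for the primes $p\in(x/2,x]$. As $n\to\infty$, their number is
$$r\sim\frac{x}{\log n}=\tfrac12M^{-(T+1)/2}\sqrt{n/\log n}.$$
The cycles use at most $M^{T+1}xr\sim n/4$ points. Make the other points fixed.

Lemma B.1 applies unless $\gcd(k,M)=1$, or $\nu_p(k)>T$ for some $p\mid M$, or a prime in $(x/2,x]$ divides $k$. These exceptions have density at most $\varphi(M)/M+2^{-T}+2r/x$, which is below $\varepsilon$ for large $n$. So we may take $\alpha_\varepsilon=\frac14M^{-(T+1)/2}$.

As $\varepsilon\to0$, we have $\log y\sim e^{-\gamma}/\varepsilon$, $\log M\sim y$ and $T=O(\log(1/\varepsilon))$. Therefore $\log\log(1/\alpha_\varepsilon)\sim e^{-\gamma}/\varepsilon$.

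### B.3 An interpolant with few correct predictions

For a task $(z,Q)$, let $\Lambda$ be the set of lengths of the cycles of $z$ that meet $Q$.

**Lemma B.2.** *If $k\ge n-1$ and $z\in\mathcal F_k$, then*
$$A_k(z,Q)\le2\sum_{\ell\in\Lambda}\big(D_\ell(k)-1\big)+4^{\omega_n(k)}+3.$$

*Proof.* The map $z$ is flat. We change it only on $Q$, preserving flatness and (1), so the result is an interpolant. Write $\omega=\omega_n(k)$.

**Step 1: easy points.** A non-periodic held-out point has no preimage. Make it a fixed point, which is allowed because $D_1(k)=1$. Reverse each cycle that has at least three held-out points. All the held-out points treated so far are now predicted wrongly.

**Step 2: release cycles.** For each $\ell$, consider the $\ell$-cycles of $z$ with one or two held-out points. *Release* as many as possible, subject to their number being a multiple of $D_\ell(k)$. The others contain at most $2(D_\ell(k)-1)$ held-out points.

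Let $t$ be the total number of segments of released cycles. If $t\le4^\omega+3$, we are done. Otherwise we will make all $t$ of their held-out points wrong.

**Step 3: choose a total length.** Give each released segment $s\to\dots\to q$ a long and a short *route*, whose sizes differ by one.

- If $s$ has a training preimage $x$, which is necessarily non-periodic, the routes are $x,s,\dots,q$ and $s,\dots,q$.
- Otherwise they are $s,\dots,q$ and the same path without $s$. The latter is empty if $s=q$.

Routes of different segments are disjoint. Fix the long route for four segments. The choices for the others make the total size range over $J=t-3>4^\omega$ consecutive integers in $[4,n]$. By inclusion–exclusion, at least $J2^{-\omega}-2^\omega>0$ of these are coprime to $k$. Choose routes with such a total.

**Step 4: join the routes.** There are $t'\ge4$ nonempty routes. Call two of them adjacent if they come from different cycles of $z$. This graph has minimum degree at least $t'-2\ge t'/2$, so it has a Hamilton cycle (Dirac, 1952). In that cyclic order, send the end of each route to the start of the next. If a route is empty, send its held-out point $q$ to a point of the new cycle other than $z(q)$. All $t$ predictions are now wrong.

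An omitted point $s$ has no preimage in the new map. Every other point of a released cycle lies on the new cycle. So the map is flat. For each $\ell$ we removed a multiple of $D_\ell(k)$ cycles of length $\ell$, and we added one cycle of length coprime to $k$. So (1) holds. ∎

### B.4 Averaging over $k$

We use the following case of an inequality of Halberstam & Richert (1979); see also Hall & Tenenbaum (1988, Theorem 01). If $w$ is multiplicative and $0\le w(p^j)\le2$ for all prime powers, then for $Y\ge1$ and an absolute constant $C$,
$$\sum_{b\le Y}w(b)\le\frac{CY}{\log2Y}\sum_{b\le Y}\frac{w(b)}b.\tag{3}$$

**Lemma B.3.** *For each $\delta\in(0,1)$ there is $B_\delta$ with the following property. Suppose $\omega(\ell)\ge u\ge0$ for all $\ell\in\Lambda$, and $\Pr[z\in\mathcal F_\kappa,\ A_\kappa(z,Q)\ge m]\ge\delta$. Then*
$$m\le B_\delta\big(2^{-u/2}\sqrt{n/\log n}+\log^3n\big).$$

*Proof.* Write $c_\ell=c_\ell(z)$. Implied constants depend only on $\delta$.

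**Step 1: a sparse set of primes.** Let $\Pi$ be the set of primes $p$ such that $p\mid\ell$ and $p\nmid c_\ell$ for some $\ell\in\Lambda$. By (1), if $z\in\mathcal F_\kappa$ then no prime in $\Pi$ divides $\kappa$. Hence
$$\prod_{p\in\Pi}(1-1/p)\ge\delta.$$
Let $G(Y)$ be the sum of $2^{\omega(b)}$ over integers $b\le Y$ with all prime factors in $\Pi$. Since $\prod_{p\in\Pi}(1+\frac2{p-1})\le\delta^{-2}$, inequality (3) gives $G(Y)=O(Y/\log2Y)$ for $Y\ge1$. For $Y<1$ we have $G(Y)=0$.

Factor each $\ell\in\Lambda$ as $a_\ell b_\ell$, where $b_\ell$ has all its prime factors in $\Pi$ and $a_\ell$ has none. Then $\mathrm{rad}(a_\ell)\mid c_\ell$, so
$$\sum_{\ell\in\Lambda}\ell\,\mathrm{rad}(a_\ell)\le n.\tag{4}$$

**Step 2: a truncated expectation.** Let $T=\lceil\log_2(2/\delta)\rceil$ and $h(a)=(T+1)^{\omega(a)}$. Intersect the event in the lemma with the event that all $V_p\le T$. By (2), the resulting event $E$ has probability at least $\delta/2$.

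On $E$ we have $D_\ell(\kappa)=\prod_{p\mid a_\ell}p^{V_p}$. Also $\mathbb E[p^{V_p}\mathbf 1\{V_p\le T\}]\le T+1$, so independence gives $\mathbb E[D_\ell(\kappa)\mathbf 1_E]\le h(a_\ell)$. Lemma B.2 and (2) now yield
$$\frac{\delta m}2\le2\sum_{\ell\in\Lambda}h(a_\ell)+O(\log^3n).\tag{5}$$

**Step 3: bound the sum.** Put $X=2^{u/2}\sqrt{n\log n}$ and $a^*=a\,\mathrm{rad}(a)$. By (4), the lengths with $\ell\,\mathrm{rad}(a_\ell)>Xh(a_\ell)$ contribute at most $n/X$ to the sum in (5).

Every other length satisfies $b_\ell\le Xh(a_\ell)/a_\ell^*$. Since $2^{\omega(a_\ell)+\omega(b_\ell)-u}\ge1$, these lengths contribute at most
$$2^{-u}\sum_{a\ge1}h(a)\,2^{\omega(a)}\,G\big(Xh(a)/a^*\big).\tag{6}$$
If $Y=Xh(a)/a^*\ge1$, then $\log2X\le\log2Y+\log a^*$. Hence
$$\frac{\log2X}{\log2Y}\le1+\log_2a^*=O\big((a^*)^{1/4}\big).$$
So (6) is at most a constant times
$$\frac{2^{-u}X}{\log2X}\sum_{a\ge1}\frac{h(a)^22^{\omega(a)}}{(a^*)^{3/4}}=\frac{2^{-u}X}{\log2X}\prod_p\Big(1+\frac{2(T+1)^2p^{-3/2}}{1-p^{-3/4}}\Big).$$
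The product converges, and $\log2X\ge\frac12\log n$. Both contributions are therefore $O(2^{-u/2}\sqrt{n/\log n})$. Substituting into (5) proves the lemma. ∎

Taking $u=0$ proves part 3 of Theorem 3.2. Taking also $\delta=1-\varepsilon$ and $m=|Q|$ proves the upper bound in part 1.

### B.5 The upper constant as $\varepsilon\to0$

Let $\varepsilon\le1/2$, and suppose $(z,Q)$ is solved at $\kappa$ with probability at least $1-\varepsilon$. By Step 1 of Lemma B.2, all held-out points are periodic. Let $Q_1$ consist of those whose cycle length $\ell$ has $\varphi(\ell)/\ell>\varepsilon+\varepsilon^2$, and let $Q_2=Q\setminus Q_1$.

Let $Z$ count the points of $Q_1$ whose cycle length is coprime to $\kappa$. When the task is solved at $\kappa$, it stays solved if only these $Z$ points are held out. Their lengths have $D_\ell(\kappa)=1$, so Lemma B.2 gives $Z\le4^{\omega_n(\kappa)}+3$. Therefore
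$$(\varepsilon+\varepsilon^2)|Q_1|\le\mathbb EZ\le\varepsilon|Q_1|+O(\log^3n),$$
and $|Q_1|=O(\varepsilon^{-2}\log^3n)$.

Let $u$ be least such that the product of $1-1/p$ over the first $u$ primes is at most $\varepsilon+\varepsilon^2$. Every cycle meeting $Q_2$ has a length $\ell$ with $\omega(\ell)\ge u$. Apply Lemma B.3 to $(z,Q_2)$ with $\delta=1/2$. For large $n$ we obtain
$$|Q|\le2B_{1/2}\,2^{-u/2}\sqrt{n/\log n}.$$
Mertens' theorem and the prime number theorem give $\log u\sim e^{-\gamma}/\varepsilon$. Thus $\beta_\varepsilon=2B_{1/2}2^{-u/2}$ has the form claimed in part 2. ∎

## C Proof of Proposition 3.3

**Upper bound.** For an integer $y$, let $M=\prod_{p\le y}p$ and $T=\lceil\log y\rceil$. Take the largest $y$ with $M^{T+1}\le n$, so that $\log y\sim\log\log n$. Apply Lemma B.1 with the single length $M$ and $c=M^T$. The failure density is at most $\varphi(M)/M+2^{-T}\sim e^{-\gamma}/\log y$.

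**Lower bound.** Shrinking $Q$, we may assume $Q=\{q\}$. Unless $z$ is flat and $q$ is periodic, the task fails at every $k\ge n-1$. It also fails if $q$ is a fixed point with no other preimage, since $q$ can then be sent to another periodic point.

In the remaining case, let $q$ lie on an $\ell$-cycle. This cycle is a single segment. Closing its other route from Lemma B.2 gives a flat map $g\ne z$ that agrees with $z$ on $P$. In $g$, the cycle has length $\ell'=\ell\pm1\in[1,n]$.

If $\gcd(k,\ell\ell')=1$ and $z\in\mathcal F_k$, then $g\in\mathcal F_k$ by Lemma A.1. So the failure density is at least $\varphi(\ell\ell')/(\ell\ell')$. The integer $\ell\ell'$ has at most $2\log_2n$ prime factors. Comparing them with the smallest primes, Mertens' theorem bounds this ratio below by $(e^{-\gamma}+o(1))/\log\log n$. ∎

## D Proof of Theorem 3.4

### D.1 From partial to exact recovery

**Lemma D.1.** *Every task satisfies $A_k(z,Q)\le R(n,k)$.*

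*Proof.* Take an ID minimizer $g$ whose set $Q'\subseteq Q$ of correct predictions is as small as possible. We may assume $Q'\ne\emptyset$. Any $g'\in\mathcal F_k$ that agrees with $g$ outside $Q'$ is also an ID minimizer, and its correct predictions on $Q$ lie in $Q'$. By minimality it is correct on all of $Q'$, so $g'=g$. Thus $(g,Q')$ is solved at $k$. ∎

### D.2 Three constructions

Let $2\le k\le n-2$. In each construction we define $f_0$, set $z=f_0^k$, and consider an arbitrary interpolant $g=f^k$. Depths refer to $f$ unless stated otherwise.

**Construction 1: $R(n,k)\ge k-1$.** Let $f_0$ contain a path $x_1\to\dots\to x_k\to v$ with $v$ fixed, and send the other $n-k-1\ge1$ points to $x_1$. Hold out $x_1,\dots,x_{k-1}$.

The other points have label $x_k$, which is non-periodic for $g$. So they have depth greater than $k$. Each depth $1,\dots,k$ must then occur, and only $x_1,\dots,x_k$ are available. Hence $v$ is the only periodic point, and $g(x_i)=v=z(x_i)$ for all $i$.

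**Brooms.** A *broom* consists of a *handle* $w_1\to\dots\to w_k$ and $u\ge1$ *bristles* $x_{i,0}\to\dots\to x_{i,k}\to w_1$, with $f_0(w_k)$ periodic. Its labels are $z(x_{i,0})=x_{i,k}$ and $z(x_{i,j})=w_j$ for $j\ge1$. The handle has periodic labels.

Suppose that the handle, all $x_{i,0}$ and $x_{i,k}$, and all periodic points of $z$ are training points. Then $w_k$ has some depth $d\ge1$, and
$$\text{the }u(k+1)\text{ points }f^j(x_{i,0}),\ 0\le j\le k,\text{ are distinct and have depths }d+2k-j>k.\tag{7}$$
Indeed, $f^{2k}(x_{i,0})=w_k$ gives the depth. The depth determines $j$, and applying $f^{k-j}$ then determines $i$. All these points lie in the $f$-component of $w_k$.

**Construction 2: $R(n,k)\ge u:=\lfloor n/(k+1)\rfloor-1$.** Assume $u\ge1$. Attach a broom with $u$ bristles to a fixed point, and make all other points fixed. Hold out the points $x_{i,1}$.

Only bristle points can have depth greater than $k$, so they are exactly the points in (7). Some point has depth $k+1$, which forces $d=1$. The depths $1,\dots,k$ all occur, and only the $k$ handle points are available, so each occurs exactly once. By (7), every handle point therefore has $u$ preimages under $g$. No training point has label $w_1$, so all $u$ held-out points are sent to $w_1$, their correct label.

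**Construction 3: $R(n,k)\ge m(k/2-6)$, where $m=\lfloor(n-k-2)/(6k+4)\rfloor$.** Assume $m\ge1$. Let $f_0$ swap $v_0$ and $v_1$. Attach to $v_0$ a broom with $4m$ bristles, and also $m$ disjoint paths of $2k$ points each, called *tails*. This uses $k+2+m(6k+4)\le n$ points. Make the rest fixed.

On the handle and on each tail, the $k$ points of $f_0$-depth at most $k$ have alternating labels. Of these labels, $\lceil k/2\rceil$ are $v_0$ and $\lfloor k/2\rfloor$ are $v_1$. Hold out the tail points labelled $v_1$.

*Step 1: $v_0$ and $v_1$ lie on one cycle of $f$.* Both are periodic. For odd $k$ the claim follows from $g(v_0)=v_1$.

For even $k$, suppose they lie in different $f$-components. On each bristle, at least $k/2$ points have $z$-orbits ending at $v_0$, and at least $k/2$ have $z$-orbits ending at $v_1$. These orbits consist of training points. So the $f$-component of $w_k$ misses at least $2mk$ bristle points.

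Outside the bristles, a point of depth greater than $k$ is one of the $mk/2$ held-out points or one of the $mk$ tail points with a non-periodic label. The component therefore has at most $4m(k+1)-mk/2$ points of depth greater than $k$. This contradicts (7).

*Step 2: a partition into few paths.* Let $U$ be the set of points of $g(S)$ with depth in $[1,k]$. If $x\in U$ and $f(x)$ is non-periodic, then $f(x)\in U$. Call a point of $U$ a *source* if it has no $f$-preimage in $U$. Choosing one preimage in $U$ for every other point partitions $U$ into directed $f$-paths, one per source.

Each source lies in $f^k(S)$, so it ends an $f$-path of $k+1$ non-periodic points. These paths are disjoint, since otherwise one source would be a forward iterate of another and would have a preimage in $U$. There are at most $k+m(6k+4)<(6m+1)(k+1)$ non-periodic points. Hence there are at most $6m$ sources.

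*Step 3: count predictions.* Let $U_i=\{x\in U:g(x)=v_i\}$. Along each path of the partition, the values of $g$ move one step at a time around an $f$-cycle. By Step 1, a value $v_1$ occurs between any two values $v_0$. So $|U_1|\ge|U_0|-6m$.

Each handle or tail point labelled $v_0$ is a non-periodic training point, and is itself the label of a training point. Thus $|U_0|\ge(m+1)\lceil k/2\rceil$. At most $\lfloor k/2\rfloor$ points of $U_1$ are training points, all on the handle. The others are held out and predicted correctly. So $A_k(z,Q)\ge m(k/2-6)$, and Lemma D.1 applies.

**Proof of part 1.** Write $R=R(n,k)$, so that $R\ge k-1$. If $k\le23$, Construction 2 gives
$$n<(u+2)(k+1)\le24u+6(k-1)\le30R.$$
If $k\ge24$, Construction 3 gives $R\ge mk/4$, and
$$n<m(6k+4)+7k+6\le25\cdot\frac{mk}4+8(k-1)\le33R.\qquad∎$$

### D.3 The upper bound

Let $(z,Q)$ be solved at $k$, with $z=f^k$. Let $I=Q\setminus z(P)$ be the set of points that never appear in the training data. Since $|Q\setminus I|\le|P|=n-|Q|$,
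$$|Q|\le(n+|I|)/2.\tag{8}$$
We bound $|I|$, assuming $|I|\ge3$.

**Step 1: the points of $I$ share one label and have no preimages.** Let $\sigma$ swap two points of $I$. Then $\sigma z\sigma$ is an interpolant, so it equals $z$. In particular, $z$ sends every point fixed by $\sigma$ to a point fixed by $\sigma$. As $|I|\ge3$, no point of $I$ has a preimage other than itself. It also follows that either $z$ fixes every point of $I$, or $z$ sends all of $I$ to one point $v\notin I$.

Suppose the first case holds. Take $x\in I$ and let $C$ be its $f$-component. The length of the cycle of $C$ divides $k$. If $C$ had a point of depth $k$, the labels along its path to the cycle would cover the whole cycle, giving $x$ a second preimage. So $z$ maps $C$ into the cycle and fixes the cycle pointwise. Replacing $f$ by $z$ on $C$ thus gives another $k$-th root of $z$, in which $x$ is an isolated fixed point. Redirecting $x$ in this root changes the $k$-th iterate at $x$ only, a contradiction. Hence $z(I)=\{v\}$.

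**Step 2: a normal form for roots.** Let $N=z(S)$. This set is $f$-invariant and disjoint from $I$. Call $s\in N\setminus f(N)$ a *tip*. A *system of chains* assigns to each tip $s$ points $x_1(s),\dots,x_k(s)\notin N$, distinct over all tips and indices, such that
$$z(x_i(s))=f^{k-i}(s).$$

Such a system exists. Write $s=f^k(x)$ and take $x_i(s)=f^{k-i}(x)$. Since $s$ is a tip, the $f$-orbit of this point first enters $N$ at $s$, after $i$ steps. So the points lie outside $N$ and are distinct. In particular, there are at most $n/(k+1)$ tips.

Given any system, let $W$ consist of $N$ and the chains. Define $h=f$ on $N$, and let $h$ follow $x_k(s)\to\dots\to x_1(s)\to s$ on each chain. Then $h^k=z$ on $W$. Also $N\subseteq h^k(W)$, because a backward walk in $N$ can stop only at a tip and can then continue along its chain.

We use the following *completion rule*. Any map $h:W\to W$ with $W\subseteq S$ and $N\subseteq h^k(W)$ extends to $S$ so that $h^k=z$ outside $W$. Namely, for $x\notin W$, choose $x'\in W$ with $h^k(x')=z(x)$ and set $h(x)=h(x')$.

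Let $m(s)=|\{0\le j<k:f^j(s)=v\}|$, the number of points labelled $v$ in the chain of $s$. If a point of $I$ were in no chain, we could add it to $W$ as a fixed point and complete to a second interpolant. Therefore
$$|I|\le\sum_{\text{tips }s}m(s).\tag{9}$$

**Step 3: heavy tips.** Assume $|I|>k$. Call a tip *heavy* if $m(s)\ge\sqrt{2k}+2$. We claim that
$$\sum_{s\text{ heavy}}m(s)<2k.\tag{10}$$
Suppose not. Then $v$ lies on an $f$-cycle, say of length $L$. A heavy tip $s$ of depth $d$ satisfies $d+(m(s)-1)L\le k-1$. Hence $L<\sqrt{k/2}$, and
$$\mathrm{cap}(s):=k-d-L+1\ \ge\ (m(s)-2)L+2\ \ge\ \max\{m(s),\ \sqrt{2k}\,L\}.$$

Fix a heavy tip $s_0$. By permuting the points of $z^{-1}(v)\setminus N$, arrange that the $m(s_0)\le k$ points labelled $v$ in its chain belong to $I$. Call them *spares*.

Put $a_i=f^i(s_0)$, and let $\lambda\ge1$ be least such that $a_\lambda$ has at least two $f$-preimages in $N$. The first periodic $a_i$ has this property. So $\lambda<k$, and $a_0,\dots,a_{\lambda-1}$ are non-periodic. The set $N_0=N\setminus\{a_0,\dots,a_{\lambda-1}\}$ is $f$-invariant. Its points without a preimage in $N_0$ are exactly the tips other than $s_0$. For $i<\lambda$, the point $y_i=x_{k-i}(s_0)$ has label $a_i$, so it is not a spare.

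**Step 4: move the branch of $s_0$ into other chains.** The other heavy tips have total capacity at least $k>\lambda$. Split $a_0,\dots,a_{\lambda-1}$ into $r$ consecutive blocks assigned to distinct such tips, filling each tip to capacity except possibly the last. Then $(r-1)\sqrt{2k}\,L<k$, so
$$rL<\sqrt{k/2}+L<\sqrt{2k}<m(s_0).\tag{11}$$

Consider a block $a_e,\dots,a_{e+b-1}$ assigned to a tip of depth $d$ with chain $x_1,\dots,x_k$. The labels of $x_1,\dots,x_{k-d}$ move backward around the cycle of $v$, one step at a time. So do the labels of $a_{e+b-1},\dots,a_e$. Since $b+L-1\le k-d$, there is an offset $0\le j<L$ such that
$$z(x_{j+i})=z(a_{e+b-i})\qquad(1\le i\le b).$$
Replace each $x_{j+i}$ in the chain by $a_{e+b-i}$. Then extend the chain by new points $x_{k+j+b}\to\dots\to x_{k+1}\to x_k$. Use unused spares for $x_{k+1},\dots,x_{k+j}$, and set $x_{k+j+i}=y_{e+b-i}$ for $1\le i\le b$.

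Over all blocks this uses at most $r(L-1)$ spares. By (11), at least one is left. Make it a fixed point.

Let $W$ consist of this fixed point, $N_0$, and the resulting chains of the tips other than $s_0$. Let $h$ equal $f$ on $N_0$ and follow the chains. The replacements preserved labels, so $h^k=z$ on $N_0$ and on the first $k$ points of each chain. The extensions give $h^k(y_i)=a_i=z(y_i)$. Thus $h^k=z$ on $W$ except at spares, which are held out.

Backward walks give $N_0\subseteq h^k(W)$ as before, and $a_i=h^k(y_i)$, so $N\subseteq h^k(W)$. The completion rule now gives an interpolant that fixes a point of $I$. This contradiction proves (10).

**Proof of part 2.** By (9), (10) and the bound on the number of tips,
$$|I|\le2k+(\sqrt{2k}+2)\frac n{k+1}\le2k+\frac{2n}{\sqrt k}.$$
The last step uses $(2-\sqrt2)k-2\sqrt k+2\ge0$. The bound is trivial in the omitted cases $|I|\le2$ and $|I|\le k$. Substituting into (8) proves part 2. ∎

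**Proof of part 3.** If $k\ge n-1$, then $N$ is the set of periodic points and there are no tips. So (9) rules out $|I|\ge3$, and (8) gives $|Q|\le n/2+1$.

Finally, let $n$ be a power of two and $k$ an odd multiple of $n/2$, so that $D_2(k)=n/2$. Let $z$ consist of $n/2$ two-cycles. Then $z\in\mathcal F_k$. Hold out one point from every two-cycle except one. An interpolant has at least one two-cycle, so by (1) it has $n/2$ of them. It is therefore an involution, and each held-out point returns to its training partner. This solves a task with $|Q|=n/2-1$. ∎
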